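# A Projection Proof of the Oracle Properties of Two-Step Variable Selection Procedures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Zhang, Jeng and Liu (2008) that the nonnegative Garrote and the adaptive Lasso turn an $\ell_\infty$-consistent initial estimator into a sign consistent one. The main step is to project a fitted vector onto the span of the relevant covariates. If the fit used any irrelevant covariate, the projection strictly lowers the penalized objective. A comparison with least squares then gives the signs and the limiting distribution. The proof needs no Karush-Kuhn-Tucker conditions, dual certificate or formula for the solution. It also shows that the two procedures have the same unique solution with probability tending to one, weakens the condition on the smallest coefficient, and removes a design condition from the asymptotic normality result.

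**Keywords:** adaptive Lasso, nonnegative Garrote, orthogonal projection, sign consistency, oracle properties

## I. Introduction

Suppose that a response $Y\in\mathbb R^n$ follows the linear model

$$Y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),\tag{1.1}$$

with a fixed noise level $\sigma>0$ and a deterministic $n\times p_n$ design $X$. Write $S=\{j:\beta_j^*\neq0\}$ and $s_n=|S|\geq1$. The aim of variable selection is to find $S$, possibly with $p_n$ far larger than $n$.

The Lasso (Tibshirani, 1996) achieves this essentially only under the irrepresentable condition (Zhao and Yu, 2006). The nonnegative Garrote (Breiman, 1995) and the adaptive Lasso (Zou, 2006) escape that condition by rescaling the covariates with an initial estimator. Their consistency for fixed $p_n$ is due to Zou (2006) and Yuan and Lin (2007), and Huang et al. (2008) treated the adaptive Lasso for growing $p_n$. Zhang, Jeng and Liu (2008), hereafter ZJL, proved that both procedures are sign consistent in high dimensions for a general $\ell_\infty$-consistent initial estimator. This result, their Theorem 2.2 and its companion Theorem 2.5, is our subject. Zhou et al. (2009) gave a related finite-sample theorem.

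The high-dimensional proofs known to us start from the Karush-Kuhn-Tucker (KKT) conditions. The usual route guesses the signs, solves the stationarity equations on $S$, checks the guess, and verifies the dual inequalities off $S$. A further argument is needed to exclude other solutions. This is the primal-dual witness method (Wainwright, 2009), and it remains in use for the weighted Lasso (Declèves et al., 2026). The shortest variant we know is that of van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2), written for the noiseless Lasso. It takes the subgradient equations at an arbitrary minimizer and eliminates the block indexed by $S$, which leaves an identity involving a Schur complement.

We dispense with these equations and compare values of the objective at three points: a minimizer, its projection, and the least squares fit on $S$. The ingredients have the following precedents.

- Tropp (2004) proved exact recovery for noiseless basis pursuit by re-expressing a competing representation in the correct columns, which reduces its $\ell_1$ norm. Our first comparison carries that idea over to noisy penalized least squares, where the fitted vector changes as well. We have not found this form of the argument elsewhere.
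- The resulting support criterion is not new. It has the form of Lemma 6 of Tropp (2006), which was proved by convex analysis; see also Tropp (2009).
- Our second comparison is the standard basic inequality for the Lasso.
- Zou (2006) observed that the Garrote is an adaptive Lasso with sign constraints.

Section II states the results for the two procedures. Section III treats the Ridge initial estimator for completeness. Section IV compares our hypotheses with those of ZJL through three examples. All proofs are in the Appendix.

## II. Two-step Procedures and Their Oracle Properties

Let $\widehat\beta$ be an initial estimator, which may depend on $Y$ in any way. Put $\widehat\Delta=\mathsf{diag}(\widehat\beta)$ and $Z=X\widehat\Delta$, and for $\lambda_n>0$ define

$$F(d)=\frac1{2n}\|Y-Zd\|_2^2+\lambda_n\|d\|_1.\tag{2.1}$$

Both estimators have the form $\widehat\Delta\widehat d$. For $\widehat\beta^{ALasso}$, taken with weight exponent one as in ZJL, $\widehat d$ minimizes $F$ over $\mathbb R^{p_n}$. For $\widehat\beta^{NG}$, it minimizes $F$ over $d\geq\mathbf 0$.

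We write $X_j$ for a column of $X$ and $X_S$ for the columns indexed by $S$. Let $G=X_S^TX_S/n$ and $\rho_n=\min_{j\in S}|\beta_j^*|$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. A maximum over an empty set is zero.

**Assumption 1** *There is a sequence $\delta_n=o(\rho_n)$ with $\|\widehat\beta-\beta^*\|_\infty=O_p(\delta_n)$.*

**Assumption 2** *We have $\|X_j\|_2^2\leq n$ for all $j$, and there are constants $\Lambda_{\min}>0$ and $C_{\max}<\infty$ such that*

$$G\succeq\Lambda_{\min}I,\qquad \|X_{S^c}^TX_S(X_S^TX_S)^{-1}\|_\infty\leq C_{\max}.\tag{2.2}$$

These are the assumptions of ZJL. They do not list the column normalization, but their proof uses it in taking $X_j^T\epsilon/\sqrt n\sim N(0,\sigma^2)$. Example 1 shows that the theorem fails without it.

### A. A Deterministic Lemma

Let $P$ be the orthogonal projection onto the column space of $X_S$. Let $\widetilde\beta$ be the least squares estimator supported on $S$, and let $r$ be its residual. Thus

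$$X\widetilde\beta=PY,\qquad r=(I-P)Y=(I-P)\epsilon.$$

Set

$$m=\min_{j\in S}|\widehat\beta_j|,\qquad M=\max_{j\notin S}|\widehat\beta_j|,\qquad \eta=\max_{j\notin S}\frac{|X_j^Tr|}{n}.$$

**Lemma 2.1.** *Suppose that (2.2) holds, $m>0$, and*

$$\frac{C_{\max}M}{m}+\frac{M\eta}{\lambda_n}<1.\tag{2.3}$$

*Then $F$ has a unique minimizer over $\mathbb R^{p_n}$, this minimizer vanishes off $S$, and $h=\widehat\beta^{ALasso}-\widetilde\beta$ satisfies*

$$\sqrt{n\Lambda_{\min}}\,\|h\|_2\leq\|Xh\|_2\leq\frac{2\lambda_n\sqrt{ns_n}}{m\sqrt{\Lambda_{\min}}}.\tag{2.4}$$

Condition (2.3) accounts for the effect of replacing each irrelevant column $Z_j$ by $PZ_j$. Every unit of $\ell_1$ mass removed from $S^c$ saves $\lambda_n$ in penalty. It costs at most $\lambda_nC_{\max}M/m$ in new penalty on $S$, and at most $M\eta$ in loss.

It matters that the columns are projected and not deleted. The cost of deletion depends on the residual of the unknown minimizer, which would first have to be estimated. The cost of projection is bounded through $r$, an explicit Gaussian vector.

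### B. Nonnegative Garrote and Adaptive Lasso

**Theorem 2.2.** *(Sign Consistency) Let Assumptions 1 and 2 hold, and suppose that*

$$\frac{\lambda_n\sqrt{s_n}}{\rho_n^2}\to0,\qquad\frac1{\rho_n}\sqrt{\frac{\log(2s_n)}n}\to0,\qquad\frac{\delta_n}{\lambda_n}\sqrt{\frac{\log p_n}n}\to0.\tag{2.5}$$

*Then, with probability tending to one, both procedures have unique solutions, and*

$$\widehat\beta^{NG}=\widehat\beta^{ALasso},\qquad\mathsf{sign}(\widehat\beta^{NG})=\mathsf{sign}(\beta^*).\tag{2.6}$$

This contains Theorems 2.2 and 2.5 of ZJL. The first and third conditions in (2.5) are theirs. Their second condition is $\rho_n^{-1}\sqrt{s_n\log s_n/n}\to0$, which implies ours because $\log(2s)\leq s\log s$ for $s\geq2$. Their proof takes $s_n\to\infty$, while ours also covers bounded $s_n$. At $s_n=1$ their second condition is empty, and Example 2 shows that a condition is needed there.

**Theorem 2.3.** *(Asymptotic Normality) In the setting of Theorem 2.2, suppose also that $\lambda_n\sqrt{ns_n}/\rho_n\to0$. Let $v_n\in\mathbb R^{s_n}$ be deterministic and nonzero, and put $w_n^2=\sigma^2v_n^TG^{-1}v_n$. Then*

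$$\sqrt n\,w_n^{-1}v_n^T(\widehat\beta^{NG}_S-\beta^*_S)\to_DN(0,1),\tag{2.7}$$

*and the same holds for $\widehat\beta^{ALasso}$.*

This contains Theorems 2.3 and 2.6 of ZJL, without their condition (2.14) on the rows of $X_S$.

## III. The Ridge Initial Estimator

ZJL also give conditions for the $\ell_\infty$-consistency of

$$\widehat\beta^{Ridge}=(\Sigma+\nu_nI)^{-1}X^TY/n,\qquad\Sigma=X^TX/n,\quad\nu_n>0.$$

We include a condensed version of their bias-variance argument, for which we claim no new idea. Let $\kappa_n$ be the smallest positive eigenvalue of $\Sigma$. Let $\xi_n$ be the $\ell_\infty$ norm of the orthogonal projection of $\beta^*$ onto $\ker\Sigma$.

**Theorem 3.1.** *If $\|\beta^*\|_\infty=O(1)$ and $p_n\geq2$, then*

$$\|\widehat\beta^{Ridge}-\beta^*\|_\infty=O_p\left(\xi_n+\frac{\nu_n\sqrt{s_n}}{\kappa_n}+\sqrt{\frac{\log p_n}{n(\kappa_n+\nu_n)}}\right).\tag{3.1}$$

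Dropping $\kappa_n$ from the last term gives both parts of Theorem 3.1 of ZJL. The error is $o_p(1)$ when $\xi_n$, $\nu_n\sqrt{s_n}/\kappa_n$ and $\log p_n/(n\nu_n)$ tend to zero. If $\nu_n=(\kappa_n^2\log p_n/(ns_n))^{1/3}$ and $\xi_n=O(\nu_n\sqrt{s_n}/\kappa_n)$, the error is $O_p\big((\sqrt{s_n}\log p_n/(n\kappa_n))^{1/3}\big)$.

## IV. Examples

The first two examples meet the displayed hypotheses of Theorem 2.2 of ZJL but not its conclusion. They explain why we have made two conventions of its proof explicit. All three examples have orthogonal columns, so the Garrote selects variable $j$ exactly when $\widehat\beta_jX_j^TY>n\lambda_n$.

*Example 1* (Unnormalized columns). Take three columns with norms $\sqrt n$, $\sqrt n$ and $n^2$. Let $\beta^*=(1,1,0)$, $\widehat\beta=(1,1,n^{-1/2})$ and $\delta_n=\lambda_n=n^{-1/2}$. The irrelevant variable is selected when $X_3^T\epsilon>n$, an event whose probability tends to $1/2$.

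*Example 2* (One relevant variable). Take $X^TX=nI_2$, $\beta^*=\widehat\beta=(1/n,0)$ and $\delta_n=\lambda_n=n^{-3}$. The relevant variable is selected only when $1+X_1^T\epsilon>1/n$, an event whose probability tends to $1/2$.

*Example 3* (Weaker signals). Take $X^TX=nI_n$ and $\widehat\beta=X^TY/n$, so that $\delta_n=\sqrt{\log n/n}$. Let $s_n=\lfloor\sqrt n\rfloor$, $\rho_n=n^{-1/4}$ and $\lambda_n=n^{-7/8}$. Our Theorem 2.2 applies, although $\rho_n^{-1}\sqrt{s_n\log s_n/n}\to\infty$.

## V. Concluding Remarks

The original treatment uses a KKT lemma for each procedure, term-by-term bounds on the resulting primal and dual formulas, and the Lindeberg-Feller theorem. Here two comparisons of objective values suffice for all four theorems. Since the first comparison applies to every minimizer, uniqueness takes one sentence. The Garrote needs no separate analysis, because the unconstrained minimizer already satisfies its constraints. Normality enters Theorem 2.2 only through the tail bound (6.3), so the same proof covers independent centered errors with a common sub-Gaussian bound.

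## VI. Appendix

We omit the subscript $n$ throughout.

*Proof of Lemma 2.1.*

The function $F$ is continuous and $F(d)\geq\lambda\|d\|_1$, so it attains its minimum. Let $d$ be any minimizer, and put $t=\sum_{j\notin S}|d_j|$.

(1) *Comparison with the projection.* For $j\notin S$, the corresponding row of $X_{S^c}^TX_S(X_S^TX_S)^{-1}$ lists the coefficients of $PX_j$ in the columns of $X_S$. After rescaling, $PZ_j=Z_Sa_j$ with $\|a_j\|_1\leq C_{\max}M/m$. Define $d'$ by $d'_S=d_S+\sum_{j\notin S}d_ja_j$ and $d'_{S^c}=\mathbf 0$. Then $Zd'=PZd$, and

$$\|d'\|_1-\|d\|_1\leq\Big(\frac{C_{\max}M}m-1\Big)t.\tag{6.1}$$

The residuals $Y-Zd'$ and $Y-Zd$ have the same image under $P$. Their images under $I-P$ are $r$ and $r-(I-P)Zd$. By Pythagoras' theorem,

$$\|Y-Zd'\|_2^2-\|Y-Zd\|_2^2=\|r\|_2^2-\|r-(I-P)Zd\|_2^2\leq2r^TZd\leq2nM\eta t,\tag{6.2}$$

where the last step uses $r^TZ_S=0$. Hence

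$$0\leq F(d')-F(d)\leq\lambda t\Big(\frac{C_{\max}M}m+\frac{M\eta}\lambda-1\Big),$$

and (2.3) forces $t=0$. All minimizers therefore lie in the subspace $d_{S^c}=\mathbf 0$, where $F$ is strictly convex because $Z_S$ has full column rank, so the minimizer is unique.

(2) *Comparison with least squares.* Now $h$ is supported on $S$, so $G\succeq\Lambda_{\min}I$ gives the first inequality in (2.4). Let $\widetilde d$ be the vector supported on $S$ with $\widehat\Delta\widetilde d=\widetilde\beta$. The residuals at $\widetilde d$ and $d$ are $r$ and $r-Xh$, and $r\perp Xh$. Thus $F(d)\leq F(\widetilde d)$ yields

$$\frac{\|Xh\|_2^2}{2n}\leq\lambda\|d-\widetilde d\|_1\leq\frac{\lambda\sqrt s}m\|h\|_2\leq\frac{\lambda\sqrt s}{m\sqrt{n\Lambda_{\min}}}\|Xh\|_2,$$

which gives the second inequality. □

*Proof of Theorem 2.2.*

If $W_1,\ldots,W_N$ are centered normal variables with variances at most $\tau^2$, the union bound gives $\Pr(\max_k|W_k|>x)\leq2Ne^{-x^2/(2\tau^2)}$. Therefore

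$$\max_k|W_k|=O_p\big(\tau\sqrt{\log(2N)}\big).\tag{6.3}$$

Each $X_j^Tr/n=X_j^T(I-P)\epsilon/n$ has variance at most $\sigma^2/n$, and $\widetilde\beta_S-\beta_S^*\sim N(0,\sigma^2G^{-1}/n)$. So (6.3) and (2.5) give

$$\eta=O_p\big(\sqrt{\log p/n}\big),\qquad\|\widetilde\beta-\beta^*\|_\infty=O_p\big(\sqrt{\log(2s)/n}\big)=o_p(\rho).$$

By Assumption 1, $M=O_p(\delta)$, and with probability tending to one $m\geq\rho/2$ and $\mathsf{sign}(\widehat\beta_S)=\mathsf{sign}(\beta_S^*)$. The left side of (2.3) is therefore

$$O_p\Big(\frac\delta\rho+\frac\delta\lambda\sqrt{\frac{\log p}n}\Big)=o_p(1).$$

With probability tending to one, Lemma 2.1 then shows that $F$ has a unique minimizer $\widehat d$, that $\widehat d_{S^c}=\mathbf 0$, and that

$$\|\widehat\beta^{ALasso}-\beta^*\|_\infty\leq\frac{4\lambda\sqrt s}{\rho\Lambda_{\min}}+\|\widetilde\beta-\beta^*\|_\infty<\rho.$$

The last inequality uses the first condition in (2.5). On this event $\mathsf{sign}(\widehat\beta^{ALasso})=\mathsf{sign}(\beta^*)$, so $\widehat d_j=\widehat\beta^{ALasso}_j/\widehat\beta_j>0$ for $j\in S$. The unique minimizer of $F$ over $\mathbb R^p$ is thus nonnegative, and so it is also the unique Garrote solution. □

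*Proof of Theorem 2.3.*

The variable $\sqrt n\,w^{-1}v^T(\widetilde\beta_S-\beta_S^*)$ is exactly standard normal. On the event in the preceding proof, both estimators equal $\widetilde\beta+h$. The Cauchy-Schwarz inequality and (2.4) give

$$\frac{\sqrt n\,|v^Th_S|}{w}\leq\frac{(n\,h_S^TGh_S)^{1/2}}\sigma=\frac{\|Xh\|_2}\sigma\leq\frac{4\lambda\sqrt{ns}}{\sigma\rho\sqrt{\Lambda_{\min}}}\to0.$$

Slutsky's lemma gives (2.7). □

*Proof of Theorem 3.1.*

Write

$$\widehat\beta^{Ridge}-\beta^*=-\nu(\Sigma+\nu I)^{-1}\beta^*+(\Sigma+\nu I)^{-1}X^T\epsilon/n.$$

The matrix $\nu(\Sigma+\nu I)^{-1}$ is the identity on $\ker\Sigma$ and has operator norm at most $\nu/\kappa$ on its orthogonal complement. The first term therefore has $\ell_\infty$ norm at most $\xi+\nu\|\beta^*\|_2/\kappa$, and $\|\beta^*\|_2=O(\sqrt s)$.

The second term is centered normal. Its covariance matrix has eigenvalues $\sigma^2x/(n(x+\nu)^2)$, where $x$ ranges over the eigenvalues of $\Sigma$. Since $x=0$ or $x\geq\kappa$, each is at most $\sigma^2/(n(\kappa+\nu))$. The same bound holds for the variance of each coordinate, and (6.3) gives (3.1). □
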